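# A Short Proof of the Local Saddle-Point Theorem for Regular Constrained Maxima

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** A problem of maximizing $f(x)$ under constraints on a vector function $g(x)$ is commonly studied through the Lagrangian $f(x)+y\cdot g(x)$. Without concavity, a constrained maximum need not maximize the Lagrangian, even locally. Arrow and Hurwicz [1] therefore introduced the modified expression

$$\phi_\eta(x,y)=f(x)+\sum_m y_m\,p_m(x),\qquad p_m(x)=1-[1-g_m(x)]^{1+\eta_m}. \tag{1}$$

Their main result, Theorem 3, concerns a regular constrained maximum with sufficiently smooth data. It makes two assertions for all large acceptable exponents $\eta$. The Hessian of $\phi_\eta$ in $x$ is negative on a certain cone, and $\phi_\eta$ has a strict local maximum in $x$ subject only to the sign restrictions. The second assertion is the difficult half of the local saddle-point property.

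**I.2. Earlier proofs.** Two arguments are relevant for comparison.

A. In [1] the Hessian of $\phi_\eta$ is transformed to new coordinates and put in block-diagonal form. The norm of an inverse block is then estimated, and several degenerate cases are treated separately.

B. The shortest later route known to me uses the lemma of Finsler [3] and Debreu [4]: if a quadratic form $Q$ is negative definite on the kernel of a matrix $G$, then $Q(\xi)-K|G\xi|^2$ is negative definite for large $K$. This is the usual approach to modified and augmented Lagrangians; see [5]–[8]. The theorem of [1] requires a version of the lemma for cones.

**I.3. The present proof.** Both arguments establish negativity of the Hessian first and deduce the maximum from it. Here the order is reversed. One application of the mean value theorem compares a point with a neighbor at which the constraints with nonzero multipliers hold with equality. An inequality in one variable then bounds $\phi_\eta$ itself, and the assertion about the Hessian is read off from the bound.

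No Hessian is computed or transformed, no lemma on quadratic forms is used, and no cases are distinguished. The neighborhood obtained is the same for all large $\eta$. A closer comparison is made in III.1.

**I.4. Differentiability.** In [1] the data are "differentiable," with continuous second derivatives in only some of the variables. If "differentiable" means continuously differentiable, the whole theorem is proved below, and a weaker assumption suffices. If it means only differentiable at each point, the assertion about the Hessian is still proved below. The assertion of a local maximum is then false, as the Appendix shows.

**I.5. Sources of the ideas.** The coordinates used below and the auxiliary Theorems 1 and 2 are from [1]. The function $P$ of II.3.6 is the augmented Lagrangian of Hestenes [6] and Powell [10]. Its connection with quadratic bounds under perturbation of the constraints is due to Rockafellar [11]. Its quadratic growth under second-order conditions is also known; see [12] and [13, Theorem 8.4].

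Comparing a point with a feasible neighbor by a Lipschitz bound is the standard device of exact penalization [14, Proposition 2.4.3]. That such penalties preserve quadratic growth is shown in [15, Lemma 2.1]. Here the device is applied to the Lagrangian, whose Lipschitz constant near the maximum is of the order of the distance from it. This is why a squared penalty suffices. What is offered as new is the resulting short proof, together with the example in the Appendix.

## II. The Saddle-Point of the Modified Lagrangian

**II.1.** The theorems are numbered as in [1]. The first two are brief and are included to make the account complete. The proof of Theorem 3 is all in II.3.6.

**II.2. Notation.** A prime denotes transposition and $|\cdot|$ the Euclidean norm. A variable used as a subscript denotes differentiation. A bar over a function denotes evaluation at the point under study. Any subvector may be empty, in which case its norm is zero and conditions on it are vacuous.

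(N.1) The functions $f$ and $g=(g_1,\dots,g_M)$ of $x\in\mathbb R^N$ are differentiable near a point $\bar x$.

(N.2) For fixed index sets $\mathcal N'$ and $\mathcal M'$,
$$X=\{x: x_n\ge0\text{ for }n\in\mathcal N'\},\qquad Y=\{y: y_m\ge0\text{ for }m\in\mathcal M'\}.$$
A point $x\in X$ is *feasible* if $g_m(x)\ge0$ for $m\in\mathcal M'$ and $g_m(x)=0$ for the other $m$. The variable $x_n$ is *at its bound* if $n\in\mathcal N'$ and $\bar x_n=0$.

(N.3) For $\lambda\in Y$, put $L=f+\lambda\cdot g$. We call $(\bar x,\lambda)$ a *Kuhn–Tucker pair* if

- $\bar x$ is feasible, and $\lambda_m g_m(\bar x)=0$ for every $m$;
- $\bar L_{x_n}\le0$ for the variables at their bounds, and $\bar L_{x_n}=0$ for the others.

By [2, Theorem 1], a constrained maximum has such a multiplier $\lambda$ if every direction satisfying the linearized active constraints is the initial tangent of a feasible differentiable arc.

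(N.4) A vector $\eta\ge0$ is *acceptable* if $\eta_m$ is an even integer whenever $1-g_m(\bar x)<-1$. A nonintegral power of a negative number $h$ may be read as that power of $|h|$, taken with either sign. The choice affects nothing below.

(N.5) $\bar y=\bar y(\eta)$ is the vector with components $\bar y_m=\lambda_m/(1+\eta_m)$.

**II.3.1. Theorem 1.** *If $(\bar x,\lambda)$ is a Kuhn–Tucker pair and $\eta$ is acceptable, then $\bar y\in Y$ and*
$$(\phi_\eta)_x(\bar x,\bar y)=\bar L_x,\qquad \bar y\cdot p(\bar x)=0,\qquad y\cdot p(\bar x)\ge0\quad\text{for all }y\in Y.$$

*Proof.* Each $\bar y_m$ has the sign of $\lambda_m$, so $\bar y\in Y$. If $g_m(\bar x)=0$, then $p_m(\bar x)=0$ and $\bar y_m\nabla p_m(\bar x)=\lambda_m\nabla g_m(\bar x)$. Otherwise $m\in\mathcal M'$, $\bar y_m=\lambda_m=0$, and $h=1-g_m(\bar x)<1$. Acceptability then gives $h^{1+\eta_m}\le1$, so $p_m(\bar x)\ge0$. Summing over $m$ gives the three relations. ∎

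**II.3.2. Theorem 2.** *Under the same assumptions, $\phi_\eta(\bar x,\bar y)\le\phi_\eta(\bar x,y)$ for all $y\in Y$.*

*Proof.* By Theorem 1, the left side is $f(\bar x)$ and the right side is $f(\bar x)+y\cdot p(\bar x)\ge f(\bar x)$. ∎

**II.3.3. Further notation.** Fix a Kuhn–Tucker pair.

(N.6) $\mathcal M^*=\{m:\lambda_m\ne0\}$, and $g^*$ consists of the $g_m$ with $m\in\mathcal M^*$. Thus $g^*(\bar x)=0$.

(N.7) $x^{(1)}$ consists of the variables not at their bounds. The variables at their bounds belong to $x^{(21)}$ if $\bar L_{x_n}=0$, and to $v$ if $\bar L_{x_n}<0$. Put $u=(x^{(1)},x^{(21)})$. Then
$$x=(u,v),\qquad \bar v=0,\qquad \bar L_u=0,\qquad \bar L_v<0\ \text{ componentwise}. \tag{2}$$
The vectors $u$ and $v$ are the $x^I$ and $x^{II}$ of [1].

**II.3.4. Regular constrained maxima.**

*A. Smoothness.* Two assumptions will be used.

(S1) Near $\bar x$, the differentiable functions $f$ and $g^*$ have continuous second derivatives with respect to $u$.

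(S2) For $F=f$ and for each component $F$ of $g^*$,
$$F(u,v)-F(u,0)=\bar F_v\cdot v+o(|v|)\qquad\text{as }(u,v)\to\bar x.$$

By the mean value theorem, (S2) holds if $f_v$ and $g^*_v$ are continuous at $\bar x$, and hence for continuously differentiable data. It holds automatically if $u$ or $v$ is empty.

*B. The first regularity condition.*

(R1) The matrix $\bar g^*_{x^{(1)}}$ has linearly independent rows.

*C. The second regularity condition.*

(R2) $\lambda_m>0$ for $m\in\mathcal M^*$.

As in [1], this is arranged before forming (1), by changing the sign of each equality constraint whose multiplier is negative.

*D. The third regularity condition.* By (R1) we can write $u=(z,w)$, where $z$ is a subvector of $x^{(1)}$ and $\bar g^*_z$ is square and nonsingular. Under (S1), the inverse function theorem shows that
$$u\longmapsto t=(s,w),\qquad s=g^*(u,0),$$
has a $C^2$ local inverse $u=r(t)$. Put $q(t)=f(r(t),0)$. Let $W$ be the closed cone of vectors in the $w$-space whose $x^{(21)}$-components are nonnegative.

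(R3) $\omega'\,\bar q_{ww}\,\omega<0$ for every nonzero $\omega\in W$.

*E. Definition.* A Kuhn–Tucker pair is *regular* if (R1)–(R3) hold.

*Note.* A regular maximum in the sense of [1, II.3.4], together with the multiplier entering its definition, is a regular pair. Condition (R3) is (D.19) of [1], where $z$, $w$ and $1-s$ are called $x^*$, $t^{**}$ and $t^*$. Arrow and Hurwicz also require every nonredundant active constraint to belong to $g^*$. That requirement will not be needed.

**II.3.5. Theorem 3.** *Let $(\bar x,\lambda)$ be a regular Kuhn–Tucker pair satisfying (S1). There are positive numbers $a$, $k$, $\rho$ such that the following hold for every acceptable $\eta$ with $\eta_m\ge k$ for all $m\in\mathcal M^*$.*

*(i) For every vector $\xi$ of the $u$-space with $\xi^{(21)}\ge0$,*
$$\xi'\,(\phi_\eta)_{uu}(\bar x,\bar y)\,\xi\le-2a|\xi|^2.$$

*(ii) If (S2) also holds, then for every $x\in X$ with $|x-\bar x|<\rho$,*
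$$\phi_\eta(x,\bar y)\le\phi_\eta(\bar x,\bar y)-a\bigl(|u-\bar u|^2+|v|\bigr).$$

*Note.* Parts (i) and (ii) imply assertions (III.1) and (III.2) of [1], respectively. Part (ii) and Theorem 2 together say that $(\bar x,\bar y)$ is a local saddle-point on $X\times Y$, strict in $x$.

**II.3.6. Proof of Theorem 3.** Measure $x$ from $\bar x$ and $f$ from $f(\bar x)$, so that $\bar x=0$ and $L(0)=\phi_\eta(0,\bar y)=0$. Near the origin the sign restrictions are exactly $w\in W$ and $v\ge0$. We consider only points satisfying them.

*A. The basic inequality.* Put $\ell(t)=L(r(t),0)$. This function is $C^2$, and by (2) its gradient vanishes at $0$. Also $\ell(0,w)=q(0,w)$. Hence there are $C,c>0$ such that, on a small ball about $t=0$,
$$|\nabla\ell(t)|\le C|t|,\qquad \ell(0,w)\le-2c|w|^2\quad(w\in W). \tag{3}$$
The second inequality is Taylor's formula combined with (R3), since the unit vectors of $W$ form a compact set.

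Apply the mean value theorem on the segment from $(0,w)$ to $t=(s,w)$, whose points have norm at most $|t|$. This gives
$$\ell(s,w)\le-2c|w|^2+C|s|\,|t|\le K|s|^2-c|t|^2,\qquad K=2c+\frac{C^2}{4c}. \tag{4}$$
The last step uses $|w|^2=|t|^2-|s|^2$ and $C|s||t|\le c|t|^2+C^2|s|^2/(4c)$.

Put $P=L-K|g^*|^2$. Since $|u|=|r(t)|=O(|t|)$, inequality (4) gives, for some $a>0$ and all small $u$ with $w\in W$,
$$P(u,0)\le-a|u|^2. \tag{5}$$

*B. The exponents.* For a scalar $\sigma$ with $|\sigma|<1$ and for $e\ge0$, let
$$\psi_e(\sigma)=\frac{1-(1-\sigma)^{1+e}}{1+e}=\int_0^\sigma(1-\theta)^e\,d\theta .$$
The integral shows that $\psi_e(\sigma)$ is nonincreasing in $e$, for either sign of $\sigma$. Choose $k>0$ with $k\lambda_m>2K$ for all $m\in\mathcal M^*$, as (R2) permits. Since $\psi_k(\sigma)=\sigma-\tfrac12k\sigma^2+O(|\sigma|^3)$, there is an interval about $0$ on which
$$\lambda_m\psi_e(\sigma)\le\lambda_m\psi_k(\sigma)\le\lambda_m\sigma-K\sigma^2\qquad(e\ge k,\ m\in\mathcal M^*).$$
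Take $e=\eta_m$ and $\sigma=g_m(x)$, and sum. On a neighborhood of $0$ independent of $\eta$,
$$\phi_\eta(x,\bar y)=f(x)+\sum_{m\in\mathcal M^*}\lambda_m\psi_{\eta_m}(g_m(x))\le P(x). \tag{6}$$

*C. Proof of (i).* The function $\Phi(u)=\phi_\eta((u,0),\bar y)$ is $C^2$ near $0$. Its value and gradient vanish there, by Theorem 1 and (2). If $\xi^{(21)}\ge0$, then (5) and (6) give
$$\xi'\,\Phi_{uu}(0)\,\xi=\lim_{\theta\downarrow0}\frac{2\Phi(\theta\xi)}{\theta^2}\le-2a|\xi|^2 .$$

*D. Proof of (ii).* By (S2), $g^*(u,v)-g^*(u,0)=O(|v|)$. Both of these values tend to $0$ with $x$, so their squared norms differ by $o(|v|)$. Hence, by (S2) again,
$$P(u,v)-P(u,0)=\bar L_v\cdot v+o(|v|).$$
Every component of $\bar L_v$ is negative and $v\ge0$. After decreasing $a$ if necessary, the right side is therefore at most $-a|v|$ near $0$. With (5) and (6), this proves (ii). ∎

## III. Comparison and Interpretation

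**III.1. Comparison with the usual route.** To prove Theorem 3 by the method of I.2.B, one takes five steps:

1. Differentiate the identity defining $r$ twice, to convert (R3) into negativity of $\bar L_{uu}$ on a cone of tangent directions.
2. Compute the Hessian of $\phi_\eta$.
3. Prove the Finsler–Debreu lemma on a cone, usually by extracting a convergent sequence of counterexamples.
4. Apply the second-derivative test on a cone.
5. Treat the variables $v$.

Steps 3 and 4 can be merged into one argument by contradiction, in the manner of [9]. That variant still needs step 1 and a second-order expansion of $L$ in all the variables $u$.

The proof above keeps step 5. It also keeps step 4, but applies it in (3) directly to the hypothesis (R3) as stated. Steps 1–3 are replaced by the single line (4) and the scalar comparison (6), after which (i) is a limit along a ray. For quadratic $f$ and linear $g$, inequality (4) reduces to the familiar completion of a square.

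**III.2. What the proof uses.** The argument also needs less than the matrix arguments do. In the proof of (ii), second derivatives of $f$ and $g$ serve only to obtain (3). The first inequality of (3) already holds if $f(\cdot,0)$ and $g^*(\cdot,0)$ have Lipschitz derivatives, because $r$ is then $C^1$ and $L_u(u,0)=O(|u|)$.

Consequently (ii) holds, with the same proof, when (S1) is replaced by this Lipschitz condition and (R3) by the second inequality of (3), the other assumptions being retained. An example is
$$f(z,w)=-z-w^2+\tfrac12(z+w)|z+w|,\qquad g(z,w)=z=0,\qquad\lambda=1.$$
Here $\ell(0,w)\le-\tfrac12w^2$, but at the origin there is no Hessian to which the arguments of I.2 could be applied.

**III.3. Economic interpretation.** In the allocation game of [1], $g_m(x)$ is the unused amount of resource $m$. Up to a constant, $L$ is the manager's profit at the fixed prices $\lambda$. At a regular maximum, (4) says that a small imbalance $s$, with the unprofitable activities $v$ kept at zero, can raise this profit by at most $K|s|^2$.

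Under (1) the marginal price of resource $m$ is $\lambda_m(1-g_m)^{\eta_m}$, which rises with use. Inequality (6) says that, locally, a sufficiently steep price schedule takes back at least $K|s|^2$.

## Appendix

We show that (S2) cannot simply be omitted from Theorem 3(ii).

Let $u$ and $v$ be scalars, with $u$ unrestricted and $v\ge0$. Impose the single equality constraint $g(u,v)=u=0$. Take a smooth function $\beta$ of compact support with $\beta(\theta)=\theta$ for $|\theta|\le1$. Writing $\tau=|v|^{1/6}$, define on the whole plane
$$E(u,v)=\begin{cases}\tau^3\beta(u/\tau),&v\ne0,\\0,&v=0,\end{cases}\qquad f=-u-v+E.$$

The function $E$ is smooth where $v\ne0$, and it vanishes near each point $(u,0)$ with $u\ne0$. At the origin,
$$|E|\le\text{const}\cdot|u|\,|v|^{1/3}=o(|x|).$$
Thus $E$ is differentiable everywhere, with zero gradient at the origin.

The derivatives $E_u=\tau^2\beta'(u/\tau)$ and $E_{uu}=\tau\beta''(u/\tau)$, where the primes now denote differentiation, tend to $0$ uniformly as $v\to0$. Both derivatives vanish on $v=0$, so they are continuous and (S1) holds.

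On the feasible set $f=-v$, so the origin is the unique constrained maximum. Its multiplier is $\lambda=1$, and $\bar L_u=0$, $\bar L_v=-1$. Since $g_u=1$ and $w$ is empty, the maximum is regular, both in the present sense and in that of [1].

On the curve $v=u^2$, $0<u<1$, we have $u/\tau=u^{2/3}<1$, so $E=u^{5/3}$. For every $\eta\ge0$, therefore,
$$\phi_\eta((u,u^2),\bar y)=u^{5/3}-\bigl(1+\tfrac12\eta\bigr)u^2+O(u^3)>0=\phi_\eta(0,\bar y)$$
for all small $u>0$. No choice of $\eta$ makes the origin a local maximum.

The step of [1] affected is II.3.6.A(a). The tolerance chosen there depends on the direction of the displacement, so the argument does not produce a single neighborhood. Assumption (S2) supplies the missing uniformity.
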